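# Stale State Gives Boundedly Many Degrees of Freedom on Finite Field and Fast Fading Gaussian Broadcast Channels When Receivers Know Only Their Own States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maddah-Ali and Tse showed that stale state information at a $K$-antenna transmitter gives about $K/\ln K$ sum degrees of freedom (DoF) to $K$ receivers, provided that every receiver learns all the states for free. This paper shows that the proviso is essential. Suppose that each receiver has one antenna and knows only its own state. Under Rayleigh fading that is i.i.d. across symbols and receivers, the sum DoF is at most $2$ for any number of transmit antennas and receivers. The bound holds for all codes, even with output feedback. For the finite field channel with i.i.d. uniform gains that stay fixed for $T$ symbols, and with each message requested by its own group of $J$ receivers, the sum DoF is at most $\max\{1,(T+1)/J\}$. Time division is therefore DoF-optimal when $T<J$. The proofs combine an auxiliary receiver with Kakeya maximal inequalities. For the finite field channel with enough antennas and receivers, we also show that time division is suboptimal when $T>2J$, and that order $T^{2/3}/\log T$ DoF are achievable when $J=1$. The exact DoF for $J=1$ is not determined.

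## I. Introduction

A transmitter that learns the state of a linear broadcast channel after the fact can work out what each receiver has overheard. It can then send symbols that help several receivers at once. To use such a symbol, however, a receiver must know which linear combinations the other receivers overheard. The theory of stale state information therefore assumes that the entire state is known at every decoder.

Under this assumption, Maddah-Ali and Tse (MAT) [1] proved that the i.i.d. Rayleigh fading broadcast channel with $K$ transmit antennas and $K$ single-antenna receivers has sum DoF
$$
\frac{K}{1+\frac12+\cdots+\frac1K}\sim\frac{K}{\ln K},\tag{1}
$$
compared with $1$ when the transmitter has no state information. Kim, Chia, and El Gamal [2] identified the two-receiver MAT scheme as an instance of the Shayevitz–Wigger scheme for generalized feedback [3]. They found a deterministic channel on which the latter scheme does strictly better, and asked when these schemes are optimal.

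A physical receiver measures only its own channel. Whatever it learns about the other channels must come from the transmitter, over the link that also carries the messages. Feedback and training overheads of particular schemes have been evaluated, for example in [4], [5]. Such calculations do not bound capacity, because a better code might compress the states, hide them in the data, or avoid sending them. The example in [2] is a warning that general feedback codes can outperform MAT. To our knowledge, the best upper bound available without free state sharing has been (1) itself.

We show that no code can recover the growth in (1). For the fast fading Gaussian channel, the sum DoF is at most $2$ for every $K$, which improves on (1) for all $K\ge5$. If each message is requested by its own group of two or more receivers, the sum DoF is exactly $1$. For a $K$-receiver version of the finite field example in [2], with independent gains and coherence time $T$, the bound for private messages is $T+1$. On this channel, a constant fraction of (1) therefore requires $T$ of order at least $K/\log K$. Forwarding the states within the MAT scheme attains such a fraction when $T\ge K^2$. We give a scheme that needs only $T\ge K^{3/2}$.

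The converse compares each receiver with an auxiliary receiver whose state the transmitter never learns. A real receiver can do better than the auxiliary one only to the extent that later transmissions reveal its state or noise. These are independent across receivers, so the amounts revealed add up. Their total cannot exceed the capacity of the single auxiliary link.

Auxiliary receivers were developed as a converse tool by Gohari and Nair [6]. Entropies at two receivers are also compared in the aligned image sets method of Davoodi and Jafar [7]. Our comparison rests on the finite field Kakeya maximal inequality of Ellenberg, Oberlin, and Tao [8], which builds on Dvir's polynomial method [9]. In the Gaussian case it rests on Córdoba's $L^2$ argument [10]. Entropy forms of Kakeya statements appear in [11], [12], and our passage from a maximal inequality to an entropy inequality uses the kind of duality studied in [13]. Our coding scheme uses the pairing idea of ergodic interference alignment [14], which Kang and Choi [15] applied with delayed feedback.

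Section II sets up the model, and Section III proves the upper bounds. Section IV gives two schemes that forward states. Section V combines one of them with pairing. The Gaussian comparison inequality is proved in the Appendix.

## II. Definitions

Logarithms are to base $2$. A *$K$-receiver broadcast channel with local state* is a memoryless channel with input $X$ in which receiver $k$ observes $Z_k=(S_k,Y_k)$, its own state and its own output. Given $X$, the observations $Z_1,\ldots,Z_K$ are i.i.d. with law $p(z|x)$, and the law of $S_k$ does not depend on $X$. We write $\mathbf S=(S_1,\ldots,S_K)$ and $\mathbf Z=(Z_1,\ldots,Z_K)$. The capacity of the point-to-point channel $p(z|x)$ is denoted by $C$.

The receivers are divided into $L$ disjoint groups of size $J$, so $K=LJ$. Every receiver in group $\ell$ requests the message $M_\ell$. The usual private message setting is $J=1$. A code of length $n$ consists of

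1. independent messages $M=(M_1,\ldots,M_L)$, with $M_\ell$ uniform on $[1:2^{nR_\ell}]$;
2. an encoder that sends $x_i(m,\mathbf s^{i-1})$ at time $i$;
3. for each $k$, a decoder that estimates the requested message from $z_k^n$.

The sum capacity $C_{\rm sum}$ is the supremum of $R_1+\cdots+R_L$ over the rates achievable with vanishing probability of error. If the encoder may instead send $x_i(m,\mathbf z^{i-1})$, we denote the sum capacity by $C_{\rm sum}^{\rm fb}$. Time division and inclusion give $C\le C_{\rm sum}\le C^{\rm fb}_{\rm sum}$.

**Remark 1.** The encoder is arbitrary. It may forward any function of the past states to any receivers, but it must use the channel to do so.

**Definition 1 (Finite field channel).** The input is a matrix $X\in\mathbb F_q^{N\times T}$, where $N$ is the number of antennas and $T$ is the coherence time. The state $S_k$ is a uniformly distributed row vector in $\mathbb F_q^N$, and
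$$Y_k=S_kX.$$
One channel use is thus one coherence block, and $C=(1-q^{-N})T\log q$. The sum DoF is
$$d=\limsup_{q\to\infty}\frac{C_{\rm sum}}{T\log q}.$$

**Definition 2 (Fast fading Gaussian channel).** The input is a column vector $X\in\mathbb C^N$, subject to $\frac1n\sum_i\mathsf E\|X_i\|^2\le P$, and
$$Y_k=S_kX+\xi_k,$$
where $\xi_k\sim\mathcal{CN}(0,1)$ is independent of the row vector $S_k$. We assume that $\mathsf E\|S_k\|^2<\infty$ and that, for some $b<\infty$, the variable $S_ku$ has a density bounded by $b$ for every unit vector $u$. Rayleigh fading, $S_k\sim\mathcal{CN}(0,I)$, satisfies these conditions. Here $C=\log P+O(1)$, and the sum DoF is
$$d=\limsup_{P\to\infty}\frac{C_{\rm sum}}{\log P}.$$

In both definitions, all other parameters are held fixed in the limit.

## III. Upper bounds on the sum capacity

The following two theorems are our main results.

**Theorem 1.** For the finite field channel with any $q,N,T,L,J$,
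$$
C^{\rm fb}_{\rm sum}\le\max\Big\{1,\frac{T+1}{J}\Big\}\,T\log q+2L\gamma_T,
$$
where $\gamma_T$ depends only on $T$. Hence $d\le\max\{1,(T+1)/J\}$. In particular, $d\le T+1$ for private messages, and $d=1$ whenever $T<J$.

**Theorem 2.** For the fast fading Gaussian channel with any $N,L,J$ and any $P\ge2$,
$$
C^{\rm fb}_{\rm sum}\le\max\Big\{1,\frac2J\Big\}\log\big(1+P\,\mathsf E\|S_1\|^2\big)+2L(\log\log P+a),
$$
where $a$ depends only on the law of $S_1$. Hence $d\le2$ for private messages, and $d=1$ whenever $J\ge2$.

Both theorems follow from a single-letter property of the point-to-point channel.

**Definition 3 (Comparison inequality).** Let $c\ge1$, and let $\gamma$ be a nonnegative function of the input. The channel $p(z|x)$ satisfies the *$(c,\gamma)$ comparison inequality* if
$$
I(V;Z)\le I(V;Z')+c\,I(V;Z|X)+\mathsf E\gamma(X)\tag{2}
$$
for all jointly distributed $(V,X,Z,Z')$ such that each of $Z$ and $Z'$ has conditional law $p(\cdot|x)$ given $X=x$. No Markov condition is imposed.

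**Proposition 1.** Suppose that $p(z|x)$ satisfies the $(c,\gamma)$ comparison inequality, that $C<\infty$, and that $\frac1n\sum_i\mathsf E\gamma(X_i)\le\bar\gamma$ for every code. Then
$$
C^{\rm fb}_{\rm sum}\le\max\{1,c/J\}\,C+2L\bar\gamma .
$$

*Proof.* Fix a feedback code. After it has been run, generate $Z_0^n$ by passing $X^n$ through an independent copy of the memoryless channel $p(z|x)$. The encoder never sees $Z_0^n$, so
$$
I(M;Z_0^n)+I(\mathbf Z^n;Z_0^n|M)=I(X^n;Z_0^n)\le nC.\tag{3}
$$

Let $\ell=\ell(k)$ be the group of receiver $k$, and define
$$
V_{ki}=(Z_k^{i-1},Z_{0,i+1}^n),\qquad \eta_{ki}=I(M_\ell,V_{ki};Z_{ki}|X_i).
$$

We first bound the sum of the $\eta_{ki}$. Let $A_i=(M,\mathbf Z^{i-1})$. The input $X_i$ is a function of $A_i$, and $I(A_i;Z_{ki}|X_i)=0$. Therefore
$$
\eta_{ki}\le I(A_i,Z_0^n;Z_{ki}|X_i)=I(Z_0^n;Z_{ki}|A_i).
$$
The observations $Z_{1i},\ldots,Z_{Ki}$ are independent given $A_i$. Summing over $k$, and then using the chain rule over $i$, gives
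$$
\sum_{i=1}^n\sum_{k=1}^K\eta_{ki}\le\sum_{i=1}^nI(Z_0^n;\mathbf Z_i|A_i)=I(\mathbf Z^n;Z_0^n|M).\tag{4}
$$
Together with (3), this also shows that the information terms below are finite.

Next we compare receiver $k$ with the auxiliary receiver:
$$
\begin{aligned}
I(M_\ell;Z_k^n)-I(M_\ell;Z_0^n)
&\overset{(a)}=\sum_i\big[I(M_\ell;Z_{ki}|V_{ki})-I(M_\ell;Z_{0i}|V_{ki})\big]\\
&=\sum_i\big[I(M_\ell,V_{ki};Z_{ki})-I(M_\ell,V_{ki};Z_{0i})\big]\\
&\qquad+\sum_i\big[I(V_{ki};Z_{0i})-I(V_{ki};Z_{ki})\big]\\
&\overset{(b)}\le c\sum_i\eta_{ki}+2n\bar\gamma .
\end{aligned}\tag{5}
$$
Step $(a)$ telescopes the sequence $I(M_\ell;Z_k^i,Z_{0,i+1}^n)$, $i=0,\ldots,n$. Step $(b)$ applies (2) to the first sum with $(Z,Z')=(Z_{ki},Z_{0i})$, and to the second sum with the roles exchanged. In the second application, $I(V_{ki};Z_{0i}|X_i)=0$ because $Z_{0i}$ is not fed back.

By Fano's inequality, $nR_\ell\le I(M_\ell;Z_k^n)+n\epsilon_n$ with $\epsilon_n\to0$. Sum this over all $K$ receivers. Since the messages are independent, $\sum_\ell I(M_\ell;Z_0^n)\le I(M;Z_0^n)$. Using (5), (4) and then (3), we obtain
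$$
\begin{aligned}
nJ\sum_\ell R_\ell&\le J\,I(M;Z_0^n)+c\,I(\mathbf Z^n;Z_0^n|M)+nK(2\bar\gamma+\epsilon_n)\\
&\le\max\{J,c\}\,nC+nK(2\bar\gamma+\epsilon_n).
\end{aligned}
$$
Divide by $nJ$ and let $n\to\infty$. ∎

**Remark 2.** Step (4) is where local state knowledge is used. If every receiver were given all the states, the observations would not be conditionally independent.

To verify (2) for the finite field channel, we use the following result. For $g:\mathbb F_q^c\to[0,\infty)$ and a direction $\omega\in\mathbb P^{c-1}(\mathbb F_q)$, let $g^*(\omega)$ be the largest sum of $g$ over a line with direction $\omega$.

**Lemma 1 (Ellenberg–Oberlin–Tao [8, Theorem 1.3]).** For every integer $c\ge1$ there is a constant $B_c\ge1$ such that, for all $q$ and $g$,
$$
\sum_\omega g^*(\omega)^c\le B_c\,q^{c-1}\sum_{u\in\mathbb F_q^c}g(u)^c .
$$

**Lemma 2.** The finite field channel satisfies the comparison inequality with $c=T+1$ and the constant $\gamma=\gamma_T=\log B_{T+1}$.

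*Proof.* Since $H(Z)=H(Z')$, we need to show that
$$
H(Z'|V)\le H(Z|V)+c\,I(V;Z|X)+\log B_c.\tag{6}
$$
Define
$$
f_v(z)=p_{Z|V}(z|v)^{1/c},\qquad
F_v(x)=\sum_zp(z|x)f_v(z)=q^{-N}\sum_{s}f_v(s,sx).
$$
Almost surely $F_V(X)>0$. Whenever $F_v(x)>0$, the function $z\mapsto p(z|x)f_v(z)/F_v(x)$ is a pmf. Nonnegativity of relative entropy gives
$$
I(V;Z|X)=\mathsf E\log\frac{p(Z|X,V)}{p(Z|X)}\ge\mathsf E\log\frac{f_V(Z)}{F_V(X)},
$$
that is,
$$
-c\,\mathsf E\log F_V(X)\le H(Z|V)+c\,I(V;Z|X).\tag{7}
$$

Let $\Phi_v(s,y)=\max\{F_v(x)^c: sx=y\}$, with value $0$ if there is no such $x$. We claim that, for every $v$ and $s$,
$$
\sum_y\Phi_v(s,y)\le B_c\,q^{-N}.\tag{8}
$$

If $s=0$, only $y=0$ contributes. Jensen's inequality gives $F_v(x)^c\le q^{-N}\sum_zf_v(z)^c=q^{-N}$, so (8) holds.

If $s\neq0$, choose a subspace $\mathcal U$ complementary to the span of $s$. For $u\in\mathcal U$, define a function on $\mathbb F_q\times\mathbb F_q^T=\mathbb F_q^c$ by
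$$g_u(t,w)=f_v(u+ts,w).$$
Whenever $sx=y$,
$$
F_v(x)=q^{-(N-1)}\sum_{u\in\mathcal U}\frac1q\sum_{t\in\mathbb F_q}g_u(t,ux+ty).
$$
The inner sum runs over a line with direction $(1,y)$. By Jensen's inequality,
$$
\Phi_v(s,y)\le q^{-(N-1)}q^{-c}\sum_{u\in\mathcal U}g_u^*(1,y)^c .
$$
Distinct values of $y$ give distinct directions. Summing over $y$ and applying Lemma 1 to each $g_u$ yields
$$
\sum_y\Phi_v(s,y)\le q^{-(N-1)}q^{-c}B_c\,q^{c-1}\sum_zf_v(z)^c=B_c\,q^{-N}.
$$
This proves (8).

By (8), $\Phi_v/B_c$ has total mass at most one. Also $\Phi_V(Z')\ge F_V(X)^c$, since $Z'=(S',S'X)$. Hence
$$
H(Z'|V)\le\mathsf E\log\frac{B_c}{\Phi_V(Z')}\le\log B_c-c\,\mathsf E\log F_V(X).
$$
Combining this with (7) proves (6). ∎

The Gaussian counterpart is proved in the Appendix.

**Lemma 3.** For every $P\ge2$, the fast fading Gaussian channel satisfies the comparison inequality with $c=2$ and
$$\gamma(x)=\log\log P+\frac a2\Big(1+\frac{\|x\|^2}{P}\Big),$$
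where $a$ depends only on the law of the state.

*Proof of Theorems 1 and 2.* Apply Proposition 1. For Theorem 1, use Lemma 2 and $C\le T\log q$. For Theorem 2, use Lemma 3 and $C\le\log(1+P\,\mathsf E\|S_1\|^2)$; the power constraint allows $\bar\gamma=\log\log P+a$. In both cases time division gives $d\ge1$. ∎

## IV. State forwarding schemes

This section and the next concern the finite field channel. They show that the dependence on $T$ in Theorem 1 cannot be removed.

A *packet* is a row vector in $\mathbb F_q^T$. To *announce* data is to send it to all receivers using a code for $p(z|x)$ with vanishing maximal probability of error. This costs $1+O(1/q)$ channel uses per packet.

Each step of a scheme is applied to a long list of data items before the next step begins. We let the list length tend to infinity, and then let $q\to\infty$. Terms that vanish in this limit, including rounding effects, are omitted.

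Some steps fail on a set of states of probability $O(1/q)$. The encoder then announces the affected data, along with one flag bit per channel use to mark the failures. By the law of large numbers, a time allowance that vanishes in the above limit suffices with probability tending to one.

The first scheme, a variant of MAT, shows that the threshold in Theorem 1 is correct to within a factor of about two.

**Proposition 2.** For the finite field channel with $L\ge2$ and $N\ge J+1$,
$$
d\ge\frac{2(J+1)T}{(2J+1)T+2J}.
$$
Thus, under these assumptions, $d=1$ if $T<J$ and $d>1$ if $T>2J$.

*Proof.* Serve two groups with $J+1$ antennas. Let $w_\ell\in\mathbb F_q^{(J+1)\times T}$ be the data for group $\ell$, and send $X=w_1+w_2$.

With probability $1-O(1/q)$, the following holds for $\ell=1,2$. There is a unique column vector $v_\ell$ with last entry $1$ such that $S_kv_\ell=0$ for all $k$ in group $\ell$, and it satisfies $S_kv_\ell\ne0$ for all $k$ in the other group. Write
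$$
w_1=v_2u_1+\bar w_1,\qquad w_2=v_1u_2+\bar w_2,
$$
where $u_\ell$ is the last row of $w_\ell$. The last row of $\bar w_\ell$ is then zero. Announce $v_1,v_2,\bar w_1,\bar w_2$, which amounts to $2J+2JT$ symbols.

A receiver $k$ in group 1 computes $Y_k-S_k(\bar w_1+\bar w_2)=(S_kv_2)u_1$ and recovers $w_1$. Group 2 proceeds in the same way. Hence $2(J+1)$ packets are delivered in $1+2J+2J/T$ channel uses. ∎

The second scheme is the $K$-receiver scheme of [1], with the channel gains attached to every overheard equation. A *load of order $i$ and size $B$* assigns to each set $\mathcal A$ of $i$ receivers a string of $B/\binom Ki$ packets, which all members of $\mathcal A$ must recover. Put $\theta=1+K/T$.

**Lemma 4.** Let $N\ge K$ and $1\le j\le K$. Using $n\sum_{i<j}\theta^{i-1}/i$ channel uses, the delivery of $n$ private packets to each receiver can be reduced to the delivery of a load of order $j$ and size
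$$B_j=n\,\theta^{j-1}\,\frac{K-j+1}{j}.$$

*Proof.* The private packets form a load of order 1 and size $B_1=nK$. It suffices to pass from order $i<K$ to order $i+1$.

Send each string $K-i+1$ packets at a time, one packet per antenna. This takes $B_i/(K-i+1)=n\theta^{i-1}/i$ channel uses. The *record* of receiver $k$ in a channel use consists of $Y_k$ and the first $K$ entries of $S_k$. It has the length of $\theta$ packets.

Consider a channel use devoted to $\mathcal A$. A member of $\mathcal A$ can decode from its own record and those of the $K-i$ receivers outside $\mathcal A$. Indeed, the resulting square system is invertible with probability $1-O(1/q)$.

For each set $\mathcal B$ of $i+1$ receivers and each index $t$, let $z_k$, $k\in\mathcal B$, be the record of $k$ in the $t$th channel use devoted to $\mathcal B\setminus\{k\}$. Fix $k_0\in\mathcal B$, and put the $i$ differences $z_k-z_{k_0}$, $k\ne k_0$, into the new string for $\mathcal B$. Each member of $\mathcal B$ knows one of these records, so it can recover all of them from the differences. Delivering the new load therefore supplies every record that is needed. Its size is
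$$
i\,\theta\,\frac{\binom K{i+1}}{\binom Ki}\cdot\frac{n\theta^{i-1}}{i}=n\,\theta^i\,\frac{K-i}{i+1}=B_{i+1}.\qquad∎
$$

**Remark 3.** Taking $j=K$ and announcing the last load achieves at least $e^{-K^2/T}$ times the value in (1). This is a constant fraction when $T\ge K^2$.

## V. Pairing scheme

The overhead in Lemma 4 compounds from one order to the next. We therefore stop at order $\sqrt K$ and finish with a scheme that uses only $\sqrt K$ antennas. With so few antennas, all the relevant gains can be announced.

**Lemma 5.** Let $r=2^m\le N$. Suppose that the encoder has $n$ matrices in $\mathbb F_q^{r\times T}$, and that each receiver must recover one row of each matrix, according to an assignment known to all. This can be done in
$$2n\big(m(1+Kr/T)+1\big)$$
channel uses.

*Proof.* A *task of width $b$* consists of a matrix $w\in\mathbb F_q^{r\times T}$ and a *label* $F=(F_1,\ldots,F_K)$ with $F_k\in\mathbb F_q^{b\times r}$. The task is complete when each receiver $k$ knows $F_kw$. A list of tasks of width $b$ is *balanced* if the labels are known to all receivers and every possible label occurs equally often.

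Each of the given matrices is a task of width 1, with a label $E$ that selects the assigned rows. Replace it by two tasks with the same matrix and labels $A$ and $E-A$. Among the tasks with the same $E$, let $A$ cycle through all labels. This gives a balanced list of $2n$ tasks of width 1.

We now describe a round that turns a balanced list of $n'$ tasks of width $b$ into a balanced list of $n'/2$ tasks of width $2b$. Send the matrix $w$ of each task $b$ times on the first $r$ antennas. Receiver $k$ obtains $G_kw$, where $G=(G_1,\ldots,G_K)$ is a uniformly distributed label, independent from task to task. Announce $G$. The round takes $n'b(1+Kr/T)$ channel uses.

Call $(F,G)$ the *type* of the task. By the law of large numbers, setting aside $o(n')$ tasks leaves the same even number of tasks of each type. Complete the tasks set aside by announcing their matrices. For every $(F,G)$, match the first half of the tasks of type $(F,G)$, in order, with the second half of the tasks of type $(G,F)$. All receivers can compute this matching.

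Let $w$ and $w'$ be matched in this way. Receiver $k$ holds $G_kw$ and $F_kw'$. It needs
$$
F_kw=F_kw'+F_k(w-w'),\qquad G_kw'=G_kw-G_k(w-w').
$$
Both tasks are therefore completed by one new task, with matrix $w-w'$ and with $F_k$ stacked on $G_k$ as the label for receiver $k$. Every label of width $2b$ occurs equally often, so the new list is balanced.

The product $n'b$ equals $2n$ in every round. After $m$ rounds, $2n/r$ tasks remain. Announcing their matrices takes $2n$ more channel uses. ∎

**Remark 4.** If all states are given to all receivers, the gains need not be announced. For $L=2^m\le N$, the same scheme then achieves sum DoF $L/(2m+2)$, for every $J$ and $T$. With local state and $T<J$, Theorem 1 reduces this unbounded gain to none at all.

**Theorem 3.** For the finite field channel with $J=1$, $K=4^m$, $m\ge1$, $N\ge K$, and $T\ge K^{3/2}$,
$$d\ge\frac{K}{10\log K}.$$

*Proof.* Let $r=2^m=\sqrt K$. Then $Kr/T\le1$ and $\theta^r\le e$. Start with $n$ packets per receiver, and apply Lemma 4 with $j=r$. This takes at most $en\sum_{i<r}1/i\le enm$ channel uses. It leaves a load of order $r$ and size at most $enr$.

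Every set of $r$ receivers belongs to the same number of partitions of the receivers into $r$ sets of size $r$. Divide its string equally among these partitions. For each partition, stack one packet from each of its $r$ sets to form a matrix, and repeat until the strings are exhausted. This produces at most $en$ matrices in total, and each receiver needs one row of each.

By Lemma 5, these rows are delivered in at most $2en(2m+1)$ channel uses. Altogether, $nK$ packets are delivered in at most $en(5m+2)\le7enm<10n\log K$ channel uses. ∎

**Corollary 1.** For the finite field channel with private messages and $T\ge8$,
$$
\frac{T^{2/3}}{27\log T}\le\sup_{K,N}d\le T+1.
$$

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 3 with $m=\lfloor\frac13\log T\rfloor$, so that $T^{2/3}/4\le K\le T^{2/3}$. ∎

## VI. Conclusion

On the channels studied here, the unbounded DoF gain from stale state depends on sharing the states among the receivers for free. Without such sharing, the fast fading Gaussian channel has at most two sum DoF and the finite field channel has at most $T+1$, however many antennas and receivers there are. When every message has more receivers than the coherence time, stale state and output feedback give no DoF gain.

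Our results leave the following questions unanswered.

- What is the exact sum DoF with private messages when $T=1$?
- Corollary 1 places the growth exponent in $T$ between $2/3$ and $1$. What is its value?
- Does the bound $T+1$ hold for Gaussian block fading with $T\ge2$? Proposition 1 applies unchanged, but our proof of the comparison inequality would need a Euclidean counterpart of Lemma 1 for complex lines in $\mathbb C^{T+1}$.

## Appendix: Proof of Lemma 3

We may assume that $\mathsf E\|X\|^2$, $I(V;Z|X)$, and $I(V;Z')$ are finite, since otherwise (2) is trivial. Then $I(V;Z)\le I(X;Z)+I(V;Z|X)$ is also finite. The constants $a_0,a_1,a_2$ below depend only on the law $\mu$ of the state.

Let $\nu$ be the product of $\mu$ and Lebesgue measure on $\mathbb C$. We take densities and differential entropies of observations relative to $\nu$. The channel density is
$$\phi_x(s,y)=\pi^{-1}e^{-|y-sx|^2}.$$
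Since $h(Z)=h(Z')$ is finite, it suffices to show that
$$
h(Z'|V)\le h(Z|V)+2I(V;Z|X)+\mathsf E\gamma(X).\tag{9}
$$

Let $f_v=p_{Z|V}(\cdot|v)^{1/2}$, which is a unit vector in $L^2(\nu)$, and let $F_v(x)=\langle f_v,\phi_x\rangle$. The function $F_v$ is positive, bounded, and continuous. The argument for (7), with densities in place of pmfs, gives
$$
-2\,\mathsf E\log F_V(X)\le h(Z|V)+2I(V;Z|X).\tag{10}
$$

*A maximal inequality.* Let $\Lambda$ be the lattice of Gaussian integers. For a unit row vector $\hat s$ and $\alpha\in\Lambda$, define
$$
\Phi_v(\hat s,\alpha)=\sup\{F_v(x)^2:|\hat sx-\alpha|<1\},\qquad \lambda_\alpha=\frac1{1+|\alpha|^2/P}.
$$
The supremum may be taken over $x$ with rational coordinates, so $\Phi$ is measurable. We claim that
$$
\sum_{\alpha\in\Lambda}\lambda_\alpha\Phi_v(\hat s,\alpha)\le a_1\log P.\tag{11}
$$

For $x\ne x'$, the variable $S(x-x')$ has a density bounded by $b/\|x-x'\|^2$. Therefore
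$$
\langle\phi_x,\phi_{x'}\rangle=\mathsf E\Big[\frac1{2\pi}e^{-|S(x-x')|^2/2}\Big]\le\min\Big\{\frac1{2\pi},\frac b{\|x-x'\|^2}\Big\}.
$$
For $\alpha$ in a finite subset of $\Lambda$, choose any $x_\alpha$ with $|\hat sx_\alpha-\alpha|<1$. Then $\|x_\alpha-x_\beta\|\ge|\alpha-\beta|-2$, and so
$$
\kappa_{\alpha\beta}:=\langle\phi_{x_\alpha},\phi_{x_\beta}\rangle\le\frac{a_0}{1+|\alpha-\beta|^2}.
$$
In the product $\lambda_\beta/(1+|\alpha-\beta|^2)$, replacing both $\beta$ and $\alpha-\beta$ by whichever has smaller modulus can only increase the value. Hence
$$
\sum_\beta\lambda_\beta\kappa_{\alpha\beta}\le2a_0\sum_{\beta\in\Lambda}\frac1{(1+|\beta|^2)(1+|\beta|^2/P)}\le a_1\log P.\tag{12}
$$
For the last step, the terms with $|\beta|^2\le P$ sum to $O(\log P)$. The remaining terms are at most $P|\beta|^{-4}$ and sum to $O(1)$.

Write $F_\alpha=F_v(x_\alpha)$ and
$$\Sigma=\sum_\alpha\lambda_\alpha F_\alpha^2=\Big\langle f_v,\sum_\alpha\lambda_\alpha F_\alpha\phi_{x_\alpha}\Big\rangle.$$
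By the Cauchy–Schwarz inequality, the bound $F_\alpha F_\beta\le(F_\alpha^2+F_\beta^2)/2$, and (12),
$$
\Sigma^2\le\sum_{\alpha,\beta}\lambda_\alpha\lambda_\beta F_\alpha F_\beta\kappa_{\alpha\beta}
\le\sum_\alpha\lambda_\alpha F_\alpha^2\sum_\beta\lambda_\beta\kappa_{\alpha\beta}\le\Sigma\,a_1\log P.
$$
Taking suprema over the points $x_\alpha$ and over the finite subset proves (11).

*A reference density.* For $s\neq0$, let $\hat s=s/\|s\|$, and let $g_s$ be the $\mathcal{CN}(0,1+\|s\|^2)$ density. Define
$$
\rho_v(s,y)=\frac1{a_1\log P}\sum_{\alpha\in\Lambda}\lambda_\alpha\Phi_v(\hat s,\alpha)\,g_s(y-\|s\|\alpha).
$$
By (11), $\int\rho_v\,d\nu\le1$. It follows that $h(Z'|V)\le-\mathsf E\log\rho_V(Z')$.

Write $Z'=(S',Y')$ with $Y'=S'X+\xi'$. Then $S'\ne0$ almost surely, and $\xi'\sim\mathcal{CN}(0,1)$. Let $\alpha^*$ be a nearest point of $\Lambda$ to $\hat S'X$, so that $|\hat S'X-\alpha^*|\le1/\sqrt2$. We have
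$$
\Phi_V(\hat S',\alpha^*)\ge F_V(X)^2,\qquad
-\log\lambda_{\alpha^*}\le\frac{2\|X\|^2+1}{P}\log e,
$$
and
$$
\big|Y'-\|S'\|\alpha^*\big|^2\le(\|S'\|+|\xi'|)^2\le(1+\|S'\|^2)(1+|\xi'|^2).
$$
The last bound gives
$$
-\mathsf E\log g_{S'}(Y'-\|S'\|\alpha^*)\le\log\big(\pi e^2(1+\mathsf E\|S'\|^2)\big).
$$
Keeping only the term $\alpha=\alpha^*$ in $\rho_V(Z')$, we conclude that
$$
h(Z'|V)\le-2\,\mathsf E\log F_V(X)+\log\log P+a_2\Big(1+\frac{\mathsf E\|X\|^2}{P}\Big).
$$
Together with (10), this proves (9) with $a=2a_2$. ∎
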